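\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rej}{\operatorname{rej}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\LB}{\mathit{LB}}

\begin{document}
\title{Limits of Pseudo-Polynomial Lower Bounds\\ for the Oven Scheduling Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of Lower Bounds for the OSP}
\institute{}
\maketitle

\begin{abstract}
In the Oven Scheduling Problem (OSP), jobs can share a batch only if they fit into an oven together and their intervals of admissible processing times intersect. Da Ros, Lackner, and Musliu obtain lower bounds in pseudo-polynomial time by cutting jobs into pieces of unit size. We prove that, unless $\mathrm{P}=\mathrm{NP}$, no procedure with such a running time can recover all of the accuracy lost by cutting. On a single oven, a constant relative gap to the optimum is unavoidable in the worst case, even if all job sizes are arbitrarily close to one third of the capacity. This is sharp, since batching is polynomial when all sizes exceed one third. With eligibility constraints we obtain an explicit limit: for every $\varepsilon>0$, there is a fixed number of ovens on which no pseudo-polynomial lower bound always reaches $8/9+\varepsilon$ times the optimum. Both results apply to the number of batches and to the total oven runtime. They use a single attribute and no binding release dates, due dates, or availability constraints.
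\end{abstract}

\section{Introduction}

Heat treatment is a costly step in the production of electronic components, and its cost depends on how well jobs are grouped into batches. The Oven Scheduling Problem (OSP) of Lackner et al.~\cite{lackner} models this task. Large instances are usually solved heuristically, so the quality of a schedule has to be judged against a lower bound.

Da Ros et al.~\cite{daros} developed such bounds for the number of batches and the cumulative processing time. Their algorithm GAC+, which builds on Finke et al.~\cite{finke}, solves the one-oven problem exactly for jobs of unit size. To apply it, they replace a job of size $s_j$ by $s_j$ unit jobs, which takes pseudo-polynomial time. They name sharper bounds as a goal for future work.

There is reason to hope for nearly exact bounds. Processing time intervals alone are handled by GAC+. Job sizes alone give Bin Packing, whose optimum can be approximated within any factor $1+\varepsilon$ in pseudo-polynomial time: dynamic programming applies when the optimum is small, and the scheme of~\cite{vega} applies when it is large. The question is whether the two features can be handled together.

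Minimizing the number of batches on one oven is also known as bounded clique partition of weighted interval graphs, or as offline timely bin packing. Chen et al.~\cite{chen} proved that it is strongly NP-hard and has no polynomial $(3/2-\varepsilon)$-approximation unless $\mathrm{P}=\mathrm{NP}$. Myung~\cite{myung} gave a 2-approximation. Chiang et al.~\cite{chiang} report these as the best known factors. The factor $3/2$ is already present in Bin Packing, where it comes from \textsc{Partition}, so it does not restrict pseudo-polynomial procedures. To our knowledge, no constant gap was known for sizes written in unary, or for a bounded number of jobs per batch.

Two related problems behave differently from ours. For unit sizes, constant capacity, and a batch cost equal to the largest job weight, Nonner~\cite{nonner} gave an approximation scheme. For makespan scheduling with interval restrictions, Maack and Jansen~\cite{maack} ruled out such a scheme. There, one overloaded machine creates the gap. In the OSP, one extra batch repairs a defect of this kind, so a gap requires defects throughout the instance.

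Assuming $\mathrm{P}\ne\mathrm{NP}$, we obtain the following results.
\begin{itemize}
\item On one oven, no pseudo-polynomial lower bounds come arbitrarily close to the optimum. This holds even if all jobs have almost the same size and at most three fit into a batch. With at most two jobs per batch, the optimum is computable in polynomial time.
\item For every $\varepsilon>0$, there is a fixed number of ovens, with equal capacities and eligibility constraints, on which no pseudo-polynomial lower bound always reaches $8/9+\varepsilon$ times the optimum.
\item Both limits hold for the number of batches, for the cumulative processing time, and for the aggregated objective whenever runtime or setup costs have positive weight.
\end{itemize}

Section~\ref{sec:osp} recalls the problem. Section~\ref{sec:limits} contains the two constructions, and Section~\ref{sec:methods} derives their consequences for bounds and solution methods. Section~\ref{sec:conclusion} concludes. The appendix proves the form of Label Cover from which both constructions start.

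\section{The Oven Scheduling Problem}
\label{sec:osp}

We recall the parts of the model that we need; see~\cite{lackner} for the rest. There are $k$ ovens, and oven $m$ has capacity $c_m$. Job $j$ has a size $s_j$, an interval $[mint_j,maxt_j]$, and a set $\mathcal E_j$ of eligible ovens. A batch is a non-empty set of jobs together with an oven $m$ and a processing time, which we call its \emph{time}. It must obey three rules:
\begin{itemize}
\item \textbf{Processing time}: The time of the batch lies in the interval of each of its jobs.
\item \textbf{Machine eligibility}: Oven $m$ is eligible for each of its jobs.
\item \textbf{Machine capacity}: The sizes of its jobs sum to at most $c_m$.
\end{itemize}
The full model also has attributes, release dates, due dates, setups, and availability intervals. Its objective aggregates the cumulative processing time $p$, the number of tardy jobs, and the setup costs $sc$. These are normalized and then weighted by $w_p$, $w_t$, and $w_{sc}$.

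We call an instance \emph{plain} if it has one attribute, zero release dates and setup times, and unit setup costs, and if all ovens are available from $0$ until the common due date $\sum_j maxt_j$. In a plain instance, every partition into batches can be scheduled without tardy jobs, and $sc$ equals the number $b$ of batches. We write $b^*$ and $p^*$ for the minima of $b$ and $p$.

A procedure has \emph{guarantee} $\rho$ on a class of instances if it always returns a number $\LB$ with $\rho\cdot\OPT\le\LB\le\OPT$. It is \emph{pseudo-polynomial} if it runs in polynomial time when all numbers are written in unary.

\section{Limits on bounding the number of batches}
\label{sec:limits}

\begin{theorem}\label{thm:one}
For every $\delta>0$ there is $\gamma>0$ such that the following problem is NP-hard, even with all numbers in unary. Given a plain instance with one oven of capacity $c$ and $3N$ jobs with sizes in $[(\frac13-\delta)c,(\frac13+\delta)c]$, distinguish $b^*=N$ from $b^*\ge(1+\gamma)N$.
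\end{theorem}

\begin{theorem}\label{thm:many}
For every $\varepsilon>0$ there is $k$ such that the following problem is NP-hard, even with all numbers in unary. Given an integer $N$ and a plain instance with $k$ ovens of equal capacity, distinguish $b^*\le N$ from $b^*\ge(\frac98-\varepsilon)N$.
\end{theorem}

The size restriction in Theorem~\ref{thm:one} is sharp. If all sizes exceed $c/3$, a batch contains at most two jobs. Combining jobs $i$ and $j$ saves one batch and $\min(mint_i,mint_j)$ units of runtime. Hence $b^*$ and $p^*$ can be computed by maximum weight matching.

\subsection{Nested processing time intervals}
\label{sec:nested}

We would like a job to represent an edge of a graph and to be processed at one of its two endpoints. However, a job may be processed anywhere in its interval. Our remedy is to let sizes grow with the lengths of the intervals, so that a job is too large for the gaps reserved for shorter jobs.

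Suppose that the vertices $w$ of a graph have distinct integer times $t_w$. For an edge $e$, let $I_e$ be the closed interval between the times of its endpoints, and let $\ell_e$ be its length. An edge coloring is \emph{nested} if, for any two edges of one color, the intervals are disjoint or one lies in the interior of the other. The edges at a vertex then have distinct colors, and the following property holds.
\begin{quote}
\textbf{(N)} Let $e$ be an edge at $w$. If an edge $e'$ of the same color has $t_w\in I_{e'}$ and $\ell_{e'}\le\ell_e$, then $e'=e$.
\end{quote}

We need a hard problem on graphs that have a nested coloring with a constant number of colors. A \emph{Label Cover} instance is a bipartite graph $(U,V,E)$ without isolated vertices, with a non-empty label set $\Lambda_w$ for each vertex $w$. Here $\Lambda_v=[B]=\{1,\dots,B\}$ for all $v\in V$. Each edge $e=(u,v)$ carries a map $\pi_e:\Lambda_u\to[B]$, and a labeling $(a_w)$ satisfies $e$ if $\pi_e(a_u)=a_v$.

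A \emph{monotone map} between linearly ordered sets is a partial, strictly increasing map. The instance is \emph{$D$-monotone} if $U$ and $V$ are ordered and $E$ is partitioned into $D$ colors, each of which is the graph of a monotone map from $U$ to $V$.

\begin{proposition}\label{prop:lc}
For every $\eta>0$ there are constants $A$ and $D$ such that the following problem is NP-hard. Given a $D$-monotone Label Cover instance with all $\Lambda_w\subseteq[A]$, distinguish whether some labeling satisfies all edges or every labeling satisfies at most $\eta|E|$ edges.
\end{proposition}

We know of no published source for this tool and prove it in the appendix, using the monotone expanders of Bourgain and Yehudayoff~\cite{by}. If we list $U$ in increasing order followed by $V$ in decreasing order, and use ranks as times, the $D$ colors form a nested coloring. This is the usual passage from monotone matchings to book embeddings~\cite{dsw}.

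\subsection{One oven: proof of Theorem~\ref{thm:one}}

We may assume $\delta<1/12$. Take an instance from Proposition~\ref{prop:lc} with $\eta=1/2$. We first turn it into a problem of orienting a weighted graph, and then encode orientations by batches.

\subsubsection{The orientation problem.}
To distinguish the new graph from the old one, we speak of its \emph{nodes} and \emph{links}. Each link $e$ has a weight $\omega_e$ and each node $y$ has a target $\tau_y$. An orientation \emph{satisfies} $y$ if the links pointing to $y$ have total weight $\tau_y$.

Let $d_w\le D$ be the degree of a vertex $w$. The nodes are:
\begin{itemize}
\item a \emph{hub} for each vertex $w$, with target $d_w$ if $w\in U$ and $(B-1)d_w$ if $w\in V$;
\item a \emph{label node} $(w,a)$ for each $a\in\Lambda_w$, with target $d_w$;
\item a node $(e,r)$ for each $e\in E$ and $r\in[B]$, with target $|\pi_e^{-1}(r)|$.
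\end{itemize}
Each label node $(w,a)$ has a link of weight $d_w$ to the hub of $w$. For each edge $e=(u,v)$, we add links of weight one from $(u,a)$ to $(e,\pi_e(a))$ for all $a\in\Lambda_u$, and from $(v,r)$ to $(e,r)$ for all $r\in[B]$. We call these the \emph{unit links}. Summing over nodes and over links gives
\begin{equation}\label{eq:balance}
\sum_y\tau_y=2\sum_w|\Lambda_w|d_w=\sum_e\omega_e .
\end{equation}

A label node is satisfied exactly if it receives its hub link and no unit link, or all its unit links and not its hub link. Suppose that the hub and the label nodes of $w$ are satisfied. If $w\in U$, exactly one label node $(w,a_w)$ receives its unit links. If $w\in V$, exactly one label node $(w,a_w)$ does not receive them. Conversely, every choice of $a_w$ arises in this way. When both endpoints of $e=(u,v)$ are in this state, the node $(e,r)$ receives weight
\[
|\pi_e^{-1}(r)|-\mathbf 1[\pi_e(a_u)=r]+\mathbf 1[a_v=r].
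\]
So all nodes $(e,r)$ are satisfied if and only if $\pi_e(a_u)=a_v$.

Thus a labeling that satisfies all edges gives an orientation that satisfies all nodes. In the other direction, an orientation defines a labeling, with arbitrary labels where a hub or label node is unsatisfied. Each violated edge can be charged to an unsatisfied node, and each node is charged at most $D$ times. In the negative case, every orientation therefore leaves at least $|E|/(2D)$ nodes unsatisfied.

\subsubsection{Times and colors.}
The \emph{cluster} of $w$ consists of its hub, its label nodes and, if $w\in U$, the nodes $(e,r)$ for the edges $e$ at $w$. List the nodes cluster by cluster, in the vertex order of Section~\ref{sec:nested}, and let $t_y\in[T]$ be the rank of node $y$.

The only links between clusters join $(e,r)$ to $(v,r)$. Such a link gets the color $(\text{color of }e,\,r)$. Links inside clusters get colors from a separate palette, with no repetition inside a cluster. Clusters have bounded size, so this is a nested coloring with a constant number of colors. Let $i(e)$ denote the color of link $e$.

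\subsubsection{The jobs.}
Let $W\ge1$ be a constant that bounds the total weight of the links at each node. For a node $y$ with links $e_1,\dots,e_d$, put $S_0=\{0\}$, $S_d=\{\tau_y\}$, and $S_h=\{0,\dots,W\}$ for $0<h<d$. The set $S_h$ contains the possible values of the weight received on the first $h$ links. These values are passed from batch to batch by pairs of jobs, an idea from the reduction to \textsc{3-Partition} in~\cite{gj}.

Each job has an interval, an integer vector called its \emph{code}, and an integer \emph{offset}; see Table~\ref{tab:jobs}. Codes are written in a basis consisting of a vector $\nu$ and two vectors $\alpha_i,\beta_i$ for each color $i$.

\begin{table}[ht]
\centering
\caption{The jobs. There are two tokens for each link $e$. The other jobs belong to a node $y$ with links $e_1,\dots,e_d$.}
\label{tab:jobs}
\small\setlength{\tabcolsep}{4pt}
\begin{tabular}{lllll}
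\toprule
job & range & interval & code & offset\\
\midrule
token$(e,x)$ & $x\in\{0,\omega_e\}$ & $I_e$ & $-\alpha_{i(e)}-\beta_{i(e)}+x\nu$ & $\ell_e$\\
entry$(y,h,\sigma)$ & $h\in[d]$, $\sigma\in S_{h-1}$ & $\{t_y\}$ & $\alpha_{i(e_h)}+\sigma\nu$ & $-\ell_{e_h}$\\
exit$(y,h,\sigma)$ & $h\in[d]$, $\sigma\in S_h$ & $\{t_y\}$ & $\beta_{i(e_h)}-\sigma\nu$ & $0$\\
connector$(y,h)$ & $h\in[d-1]$, $W$ copies & $\{t_y\}$ & $-\beta_{i(e_h)}-\alpha_{i(e_{h+1})}$ & $\ell_{e_{h+1}}$\\
\bottomrule
\end{tabular}
\end{table}

The codes of the jobs of node $y$ sum to $\sum_h(\alpha_{i(e_h)}+\beta_{i(e_h)})-\tau_y\nu$. By~\eqref{eq:balance}, the codes of all jobs sum to zero. The $\alpha$- and $\beta$-coordinates of a code add up to $1$ for entries and exits, and to $-2$ for tokens and connectors. Hence there are $3N$ jobs, where $N=O(|E|)$ is the number of tokens and connectors.

Let $z_j$ be the integer whose signed digits in base $3W+1$ are the coordinates of the code of $j$. A sum of three codes has coordinates of absolute value at most $3W$. So three numbers $z_j$ sum to zero exactly if the three codes do. The $z_j$ are bounded by a constant, and we choose a constant integer $C\ge(\max_j|z_j|+1)/(3\delta)$. Set
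\[
G=3T+1,\qquad c=3GC,\qquad s_j=G(C+z_j)+\mathrm{offset}_j .
\]
Then $|s_j-c/3|\le\delta c$, so a batch has at most three jobs and $b^*\ge N$. All numbers are polynomially bounded.

\subsubsection{From an orientation to $N$ batches.}
Suppose that an orientation satisfies all nodes. For each link $e$, give token$(e,\omega_e)$ to its head and token$(e,0)$ to its tail. At node $y$, let token$(e_h,x_h)$ be the token received for $e_h$, and let $\sigma_h=x_1+\dots+x_h\in S_h$. Form the following batches at time $t_y$:
\begin{align*}
&\{\text{entry}(y,h,\sigma_{h-1}),\ \text{token}(e_h,x_h),\ \text{exit}(y,h,\sigma_h)\} && (h\in[d]),\\
&\{\text{exit}(y,h,\sigma),\ \text{connector}(y,h),\ \text{entry}(y,h+1,\sigma)\} && (h\in[d-1],\ \sigma\in S_h\setminus\{\sigma_h\}).
\end{align*}
In each batch, both the codes and the offsets sum to zero, so the load is exactly $c$. Every job is used once, and $b^*=N$.

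\subsubsection{From few batches to an orientation.}
Consider a solution with $N+X$ batches. Call $C+z_j$ the \emph{volume} of job $j$. The offsets in a batch sum to more than $-G$, so a batch has volume at most $3C$. Call it \emph{full} if equality holds. The total volume is $3CN$, so at most $3CX$ batches are not full.

Since $|z_j|<C/4$, a full batch has three jobs. Their codes sum to zero, and their offsets sum to at most zero. By the $\alpha$- and $\beta$-coordinates, the batch consists of an entry, an exit, and a token or connector. The entry and the exit belong to the same node $y$, because their intervals intersect. There are two cases.
\begin{itemize}
\item The entry and the exit have different colors. Then the batch consists of exit$(y,h,\sigma)$, connector$(y,h)$, and entry$(y,h+1,\sigma)$ for some $h$ and $\sigma$.
\item They have the same color, so they are entry$(y,h,\sigma)$ and exit$(y,h,\sigma')$ for some $h$. The third job is a token$(e',x)$ with $i(e')=i(e_h)$, $t_y\in I_{e'}$, and $x=\sigma'-\sigma$. The offsets give $\ell_{e'}\le\ell_{e_h}$. By (N), we have $e'=e_h$.
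\end{itemize}

Call a node \emph{clean} if all its jobs lie in full batches. A batch contains jobs of at most one node, so at most $3CX$ nodes are not clean.

Let $y$ be clean. For each $h\in[d-1]$, the $W$ connectors use $W$ of the $W+1$ pairs exit$(y,h,\sigma)$, entry$(y,h+1,\sigma)$. Let $\sigma_h$ be the value of the remaining pair, and put $\sigma_0=0$ and $\sigma_d=\tau_y$. The remaining entries and exits lie in batches of the second kind. Thus $y$ holds exactly one token of each link $e_h$, with value $\sigma_h-\sigma_{h-1}$. These values sum to $\tau_y$.

Orient a link toward a clean endpoint that holds its token of positive value, and away from a clean endpoint that holds its token of value zero. Two clean endpoints hold different tokens, so these rules agree. Orient the other links arbitrarily. All clean nodes are now satisfied.

In the negative case it follows that $3CX\ge|E|/(2D)$. Since $N=O(|E|)$, we get $X\ge\gamma N$ for a constant $\gamma>0$ that depends only on $\delta$. \qed

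\subsection{A fixed number of ovens: proof of Theorem~\ref{thm:many}}

Take an instance from Proposition~\ref{prop:lc} with $\eta=8\varepsilon$. Use the times $t_w\in[T]$ and the nested coloring $i(\cdot)$ of Section~\ref{sec:nested}.

\subsubsection{Claims and slots.}
We use the two-sided set system familiar from the hardness of Set Cover~\cite{ly}. For an edge $e=(u,v)$ and $z\in\{0,1\}^B$, label $a$ of $u$ \emph{claims} $(e,z)$ if $z_{\pi_e(a)}=1$. Label $a$ of $v$ claims $(e,z)$ if $z_a=0$. If a labeling satisfies $e$, each $(e,z)$ is claimed by exactly one endpoint. Otherwise, a quarter of these pairs are claimed by neither endpoint.

A \emph{slot} is a triple $y=(w,e,P)$, where $e$ is an edge at $w$ and $P=\{z,\bar z\}$ is a pair of complementary vectors. Each label of $w$ claims exactly one of $(e,z)$ and $(e,\bar z)$. There are $N=|E|2^B$ slots in total.

\subsubsection{The ovens and the jobs.}
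There is an oven for each combination of a side ($U$ or $V$), a label in $[A]$, a color, and a complementary pair. Thus $k=AD2^B\le AD2^A$ is bounded by a constant. For a slot $y=(w,e,P)$ and $a\in\Lambda_w$, let $m(y,a)$ be the oven $(\text{side of }w,\,a,\,i(e),\,P)$. For fixed $w$, different pairs $(y,a)$ give different ovens.

Let $Q=(D2^{B-1})^A+1$. All ovens have capacity $c=2Q(T+1)$. There are three kinds of jobs.
\begin{itemize}
\item \textbf{Long jobs}: Each pair $(e,z)$ is a job with interval $I_e$ and size $c/2+Q\ell_e$. It is eligible on $m((w,e,\{z,\bar z\}),a)$ whenever $w$ is an endpoint of $e$ and label $a$ of $w$ claims $(e,z)$.
\item \textbf{Fillers}: Each slot $y=(w,e,P)$ has a job with interval $\{t_w\}$ and size $c/2-Q\ell_e-(Q-1)$. It is eligible on $m(y,a)$ for all $a\in\Lambda_w$.
\item \textbf{Selectors}: For each vertex $w$ and each map $\theta$ from $\Lambda_w$ to the slots of $w$, there is a job with interval $\{t_w\}$ and size $1$. It is eligible on $m(\theta(a),a)$ for all $a\in\Lambda_w$.
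\end{itemize}
A vertex has at most $Q-1$ selectors. All sizes lie between $1$ and $c$, and all numbers are polynomially bounded.

\subsubsection{From a labeling to $N$ batches.}
Suppose that $(a_w)$ satisfies all edges. For each slot $y=(w,e,P)$, open a batch with time $t_w$ on oven $m(y,a_w)$. Put into it the filler of $y$, the long job $(e,z)$ with $z\in P$ that $a_w$ claims, and the selectors of $w$ with $\theta(a_w)=y$. The load is at most $c$, and every job is placed exactly once. Hence $b^*\le N$.

\subsubsection{From few batches to a labeling.}
Consider a solution with $N+X$ batches. Each vertex $w$ has a label $a_w$ such that, for every slot $y$ of $w$, there is a batch with time $t_w$ on $m(y,a_w)$. Otherwise, we could choose for every label $a$ a slot $\theta(a)$ without such a batch, and the selector $\theta$ would be unscheduled.

Say that a batch \emph{belongs} to a slot $y$ of $w$ if it has time $t_w$ and runs on $m(y,a)$ for some $a$. A batch belongs to at most one slot, and each slot has $n_y\ge1$ batches. If $n_0$ batches belong to no slot, then $X=n_0+\sum_y(n_y-1)$. Call a batch \emph{tight} if it is the only batch of a slot. The number of batches that are not tight is
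\begin{equation}\label{eq:loose}
n_0+\sum_{y:\,n_y\ge2}n_y\le2X .
\end{equation}

The tight batch of a slot $y=(w,e,P)$ runs on $m(y,a_w)$ and contains the filler of $y$. Suppose that it also contains a long job $(e',z)$. Eligibility gives $i(e')=i(e)$, and the time of the batch gives $t_w\in I_{e'}$. If $\ell_{e'}>\ell_e$, the load would be at least $c+1$. So $e'=e$ by (N). The oven also records the side of $w$, so eligibility now implies that label $a_w$ of $w$ claims $(e,z)$.

In the negative case, the labeling $(a_w)$ violates at least $(1-\eta)|E|$ edges. Thus at least $(1-\eta)N/4$ long jobs are claimed by neither endpoint. None of them lies in a tight batch. No two of them share a batch, since their sizes exceed $c/2$. By~\eqref{eq:loose}, we get $X\ge(1-\eta)N/8=(\frac18-\varepsilon)N$. \qed

\section{Consequences for lower bounds and solution methods}
\label{sec:methods}

\begin{corollary}\label{cor:bounds}
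Assume $\mathrm{P}\ne\mathrm{NP}$. Let $\OPT$ denote $b^*$, $p^*$, or the optimal aggregated objective for fixed non-negative weights with $w_p+w_{sc}>0$.
\begin{enumerate}
\item For every $\delta>0$ there is $\rho<1$ such that no pseudo-polynomial procedure has guarantee $\rho$ on plain one-oven instances with all sizes in $[(\frac13-\delta)c,(\frac13+\delta)c]$.
\item For every $\varepsilon>0$ there is $k$ such that no pseudo-polynomial procedure has guarantee $\frac89+\varepsilon$ on plain instances with $k$ ovens of equal capacity.
\end{enumerate}
\end{corollary}

\begin{proof}
Both constructions use times in $[T]$. Fix a small $\zeta>0$ and shift all intervals by $T_0=\lceil T/\zeta\rceil$. This does not change which jobs can share a batch, and every solution now has $T_0b\le p\le(1+\zeta)T_0b$.

Each objective has the form $\lambda p+\mu b$, where $\lambda,\mu\ge0$ are computable from the instance and not both zero. With $K=\lambda T_0+\mu$, we get $Kb^*\le\OPT\le(1+\zeta)Kb^*$.

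Suppose that it is NP-hard to distinguish $b^*\le N$ from $b^*\ge\alpha N$. A procedure with guarantee $\rho$ returns at most $(1+\zeta)KN$ in the first case and at least $\rho\alpha KN$ in the second. If $\rho>1/\alpha$, this separates the cases for small $\zeta$. Now apply Theorems~\ref{thm:one} and~\ref{thm:many}. \qed
\end{proof}

The corollary covers every refinement of the bounds in~\cite{daros} that remains pseudo-polynomial. It also rules out a pseudo-polynomial approximation scheme on one oven, since an approximate schedule yields a lower bound after scaling.

Da Ros et al.\ consider stopping simulated annealing when the gap to the lower bound falls below 1\%, 5\%, or 10\%. Unless $\mathrm{P}=\mathrm{NP}$, there is a fixed number of ovens for which every pseudo-polynomial bound leaves a gap above 11\% on some instances. On these instances, none of the three criteria is met even by an optimal schedule. This is a worst-case statement and is consistent with the small gaps observed on their benchmarks.

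\section{Conclusion}
\label{sec:conclusion}

Job sizes and processing time intervals can each be handled almost exactly in pseudo-polynomial time. Unless $\mathrm{P}=\mathrm{NP}$, their combination cannot, even on one oven with three jobs per batch. With a large but fixed number of ovens, the unavoidable worst-case gap comes arbitrarily close to $1/9$ or exceeds it.

The constant $\gamma$ in Theorem~\ref{thm:one} is very small, and the number of ovens in Theorem~\ref{thm:many} is far larger than in practice. We have not shown that the guarantee $8/9$ can be attained. Determining the best pseudo-polynomial guarantee, in particular for one or two ovens, remains open.

\appendix
\section{Appendix: proof of Proposition~\ref{prop:lc}}

We build a probabilistically checkable proof whose queries are given by monotone maps. Notation in this appendix is independent of the main text.

\subsection{Published results and ordered tests}

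We use the following four theorems.
\begin{itemize}
\item \textbf{Monotone expanders}~\cite{by}: There are constants $d$ and $\kappa\in(0,1]$ with the following property. For every sufficiently large $h$, one can construct in polynomial time monotone maps $\psi_1,\dots,\psi_d$ of $[h]$ such that $|\bigcup_j\psi_j(S)|\ge(1+\kappa)|S|$ whenever $|S|\le h/2$.
\item \textbf{Low-degree test}~\cite[Theorem~7]{fs}: There is a constant $c_0$ with the following property. Let $\F$ be a finite field with $|\F|\ge c_0\Delta$, let $f:\F^M\to\F$, and let $\Lambda_{w,u}$ be univariate polynomials of degree at most $\Delta$. Suppose that $\Pr_{w,u,t}[\Lambda_{w,u}(t)\ne f(w+tu)]=\delta\le1/10$. Then $f$ differs from some polynomial of total degree at most $\Delta$ on at most a $2\delta$ fraction of the points.
\item \textbf{Assignment testers}~\cite{dinur}: There are constants $q_0$ and $\beta>0$, and a polynomial-time algorithm that turns a circuit $C$ into a list of checks. Each check reads $q_0$ bits of an input $w$ and an auxiliary string $\pi$. If $C(w)=1$, some $\pi$ passes all checks. For all $w$ and $\pi$, the fraction of failed checks is at least $\beta$ times the relative distance of $w$ from $C^{-1}(1)$.
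\item \textbf{Parallel repetition}~\cite{raz}: If a two-prover game has value at most $1-\gamma$, its $r$-fold repetition has value at most $(1-\gamma')^r$. Here $\gamma'>0$ depends only on $\gamma$ and the number of possible answers.
\end{itemize}

Products of ordered sets are always ordered lexicographically. Translations of a box in $\Z^M$ are then monotone where they are defined. Moreover,
\begin{equation}\label{eq:lex}
(x,y)\mapsto(\sigma(x),\tau_x(y))\text{ is monotone if $\sigma$ and all $\tau_x$ are monotone.}
\end{equation}

An \emph{ordered test} $\mathcal T$ with $q\ge2$ queries consists of an ordered set $X$ of positions, an alphabet $\Sigma$, and a list of $R$ \emph{patterns}. Pattern $\rho$ has a domain $X_\rho\subseteq X$, monotone maps $\sigma_{\rho,1},\dots,\sigma_{\rho,q}:X_\rho\to X$, and a predicate $\varphi_{\rho,x}$ on $\Sigma^q$ for each $x\in X_\rho$.

A table $f:X\to\Sigma$ \emph{fails} $(\rho,x)$ if $x\in X_\rho$ and $\varphi_{\rho,x}(f(\sigma_{\rho,1}x),\dots,f(\sigma_{\rho,q}x))$ is false. Let $\rej(\mathcal T)$ be the minimum, over all tables, of the number of failed pairs divided by $R|X|$. Maps and patterns may be repeated. In particular, two lists of patterns can be combined with equal weight.

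\subsection{Reducing the number of patterns}

The first step is the expander replacement of~\cite{py}, with the copies arranged as in the monotone replacement product of~\cite{dw}.

\begin{lemma}\label{lem:few}
An ordered test $\mathcal T$ with $q$ queries can be turned in polynomial time into an ordered test $\mathcal T'$ with $q$ queries, the same alphabet, and $d+1$ patterns. Its predicates are equalities or predicates of $\mathcal T$. If $\rej(\mathcal T)=0$, then $\rej(\mathcal T')=0$. In all cases, $\rej(\mathcal T')\ge\kappa\rej(\mathcal T)/(q(d+1))$.
\end{lemma}

\begin{proof}
By repeating patterns, we may assume that $R$ is large. Take a monotone expander on $Y=[q]\times[R]$, and use the positions $Y\times X$.

The main pattern has the maps $(1,\rho,x)\mapsto(i,\rho,\sigma_{\rho,i}x)$ for $i\in[q]$, with predicate $\varphi_{\rho,x}$. For each $j\in[d]$, another pattern checks that the entries at $(y,x)$ and $(\psi_j(y),x)$ are equal. All these maps are monotone by~\eqref{eq:lex}. A table for $\mathcal T$ without failures gives one for $\mathcal T'$ by copying.

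Given any table $f'$, let $f(x)$ be a most frequent value among the $f'(y,x)$. Let $z$ be the number of positions with $f'(y,x)\ne f(x)$. For fixed $x$, each other value occupies at most half of $Y$. By expansion, at least $\kappa z$ equality checks fail.

Each position is read by at most one check of the main pattern. So at least $\rej(\mathcal T)R|X|-z$ of these checks fail. In total, there are at least $\kappa\rej(\mathcal T)R|X|$ failures among $(d+1)qR|X|$ pairs. \qed
\end{proof}

\subsection{An ordered test with a large alphabet}

The algebra in the next lemma is standard~\cite{almss,bs}. The additional work is to replace translations modulo a prime, which are not monotone, by translations of a large box.

\begin{lemma}\label{lem:outer}
There is a constant $\eta>0$ such that a graph $\Gamma$ on $n$ vertices can be turned in polynomial time into an ordered test $\mathcal T$ with four queries. Its symbols are bit strings of length $(\log n)^{O(1)}$, and its predicates are circuits of size $(\log n)^{O(1)}$. If $\Gamma$ is 3-colorable, then $\rej(\mathcal T)=0$. Otherwise, $\rej(\mathcal T)>\eta$.
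\end{lemma}

\begin{proof}
\emph{Polynomials.} Assume that $n$ is large. Let $h=\lceil\log n\rceil$, $m=\lceil\log n/\log h\rceil$, $M=2m$, and $\Delta=3Mh$. Choose a prime $P=O(\Delta)$ with $P\ge\max(c_0,10)\Delta$, and let $\F=\Z/P\Z$ and $H=\{0,\dots,h-1\}$. After adding isolated vertices, $\Gamma$ has vertex set $H^m$.

Let $A:\F^M\to\F$ be the polynomial with individual degrees below $h$ that extends the adjacency indicator of $\Gamma$. Let $Z(t)=\prod_{s\in H}(t-s)$ and $r=2+5m$. A vector $(g_1,g_2,a,b,c)\in\F\times\F\times\F^M\times\F^M\times\F^m=\F^r$ is \emph{valid} at $w=(x,y)\in\F^m\times\F^m$ if
\begin{align}
g_1(g_1-1)(g_1-2)&=\textstyle\sum_iZ(w_i)a_i,\label{eq:v1}\\
A(w)\bigl((g_1-g_2)^2-1\bigr)\bigl((g_1-g_2)^2-4\bigr)&=\textstyle\sum_iZ(w_i)b_i,\label{eq:v2}\\
g_1-g_2&=\textstyle\sum_i(x_i-y_i)c_i.\label{eq:v3}
\end{align}
Call a polynomial map $V^*:\F^M\to\F^r$ of degree at most $\Delta$ a \emph{certificate} if it is valid everywhere, $g_1$ does not depend on $y$, and $g_2$ does not depend on $x$.

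A certificate exists exactly if $\Gamma$ is 3-colorable. Given a coloring with colors $0,1,2$, extend it to a polynomial $g$ with individual degrees below $h$, and put $g_1=g(x)$ and $g_2=g(y)$. The left sides of~\eqref{eq:v1} and~\eqref{eq:v2} have degree at most $\Delta$ and vanish on $H^M$. Division by the $Z(w_i)$ leaves remainder zero and gives $a$ and $b$. Division by the $x_i-y_i$ gives $c$.

Conversely, in a certificate,~\eqref{eq:v3} shows that $g_1=g(x)$ and $g_2=g(y)$ for one function $g$. By~\eqref{eq:v1}, this function maps $H^m$ to $\{0,1,2\}$. By~\eqref{eq:v2}, adjacent vertices get different values.

\smallskip\noindent
\emph{The test.} Let $\eta$ be a small constant, fixed at the end of the proof. The constants in the terms $O(\eta)$ below are absolute. Put $K=\lceil M/\eta\rceil$, $L=\lceil MK/\eta\rceil$, and $\Theta=(\Z/PL\Z)^M$. Residues are identified with their least non-negative representatives.

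The positions are the pairs $(u,\omega)\in X=\F^M\times\Theta$. The entry at $(u,\omega)$ consists of a vector $V(u,\omega)\in\F^r$ and an $r$-tuple $\Lambda(u,\omega)$ of univariate polynomials of degree at most $\Delta$. We write $g_1,g_2$ for the first two components of $V$, and $u=(u^1,u^2)\in\F^m\times\F^m$. Consider two experiments, each with a uniform position $(u,\omega)$.
\begin{itemize}
\item[(i)] Choose $u'\in\F^M$ and $\xi\in\{0,\dots,K-1\}^M$ uniformly. Check that $V(u,\omega)=V(u',\omega+P\xi)$.
\item[(ii)] Choose $t\in\F$ uniformly. Check that $V(u,\omega)$ is valid at $\omega\bmod P$, and that
\begin{gather*}
\Lambda(u,\omega)(t)=V(u,\omega+(tu\bmod P)),\\
g_1(u,\omega)=g_1(u,\omega+(0,u^2)),\qquad g_2(u,\omega)=g_2(u,\omega+(u^1,0)).
\end{gather*}
\end{itemize}

To obtain patterns, restrict $\omega$ to vectors with all coordinates below $P(L-K)$. This excludes a fraction of at most $MK/L\le\eta$, and no addition in $\Theta$ wraps around any more. Experiment (ii) gives one pattern for each $t$. Experiment (i) gives one pattern for each $\xi$ and each possible difference between the ranks of $u'$ and $u$ in $\F^M$. There are fewer than $2P^M$ differences, so this representation loses at most a factor two in the failure probability. All maps are monotone by~\eqref{eq:lex}. The test $\mathcal T$ combines the two lists with equal weight.

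The numbers $P,K,L$ are polylogarithmic and $M=O(\log n/\log\log n)$, so $\mathcal T$ has polynomial size. Entries have polylogarithmic length, with bit strings read modulo $P$. Each predicate has a circuit of polylogarithmic size, into which $t$, $\omega\bmod P$, and $A(\omega\bmod P)$ are hardwired.

If $V^*$ is a certificate, the table with $V(u,\omega)=V^*(\omega\bmod P)$ and $\Lambda(u,\omega)(t)=V^*((\omega\bmod P)+tu)$ has no failures.

\smallskip\noindent
\emph{Soundness.} Suppose that some table fails at most an $\eta$ fraction of the pairs. Then each unrestricted experiment fails with probability $O(\eta)$. Choose $u_0\in\F^M$ and $\zeta\in(\Z/L\Z)^M$ uniformly, and define
\[
V_0(w)=V(u_0,w+P\zeta)\qquad(w\in\{0,\dots,P-1\}^M).
\]
Let $w,u,t$ be uniform and independent of these choices. Then $\omega=w+P\zeta$ is uniform in $\Theta$. We claim that, for every shift $s\in\{0,\dots,P-1\}^M$ that is a function of $(u,t)$,
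\begin{equation}\label{eq:period}
\Pr\bigl[V(u,\omega+s)\ne V_0((w+s)\bmod P)\bigr]=O(\eta).
\end{equation}
Put $\omega^\circ=((w+s)\bmod P)+P\zeta$. Then $\omega+s=\omega^\circ+P\theta$ for a carry vector $\theta\in\{0,1\}^M$. Each of the positions $(u,\omega+s)$ and $(u_0,\omega^\circ)$ is uniform in $X$.

Draw an independent uniform $u'$ and a uniform $\xi\in\{0,\dots,K-1\}^M$, and let $\xi^\circ=(\xi+\theta)\bmod K$. Conditioned on all earlier choices, $\xi^\circ$ is uniform as well. By experiment (i), both
\[
V(u,\omega+s)=V(u',\omega+s+P\xi)\quad\text{and}\quad V(u_0,\omega^\circ)=V(u',\omega^\circ+P\xi^\circ)
\]
hold with probability $1-O(\eta)$. The right sides coincide if $\xi^\circ=\xi+\theta$, which fails with probability at most $M/K\le\eta$. This proves~\eqref{eq:period}.

Apply~\eqref{eq:period} to the four shifts in experiment (ii), including $s=0$. By averaging, we can fix $u_0$ and $\zeta$ so that the following holds with probability $1-O(\eta)$ over $w,u,t$. The vector $V_0(w)$ is valid at $w$. Its first component equals that of $V_0(w+(0,u^2))$, and its second component equals that of $V_0(w+(u^1,0))$. Finally, $\Lambda(u,w+P\zeta)(t)=V_0(w+tu)$. The arguments of $V_0$ are now added in $\F^M$.

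For each linear form $\mu$ on $\F^r$, the low-degree test gives a polynomial $V_\mu$ of degree at most $\Delta$ that differs from $\mu\circ V_0$ on an $O(\eta)$ fraction of the points. Distinct polynomials of this degree agree on at most a $\Delta/P\le1/10$ fraction. For small $\eta$, it follows that $V_{\mu+\mu'}=V_\mu+V_{\mu'}$. Since $\F$ is a prime field, $V_\mu=\mu\circ V^*$ for a single polynomial map $V^*$ of degree at most $\Delta$.

Whenever $V_0(w)\ne V^*(w)$, at least half of all forms $\mu$ distinguish these two vectors. Averaging over $\mu$ shows that $V_0$ and $V^*$ differ on an $O(\eta)$ fraction of the points. Hence $V^*$ satisfies \eqref{eq:v1}--\eqref{eq:v3} and the two invariance conditions with probability $1-O(\eta)$. For small $\eta$, this probability exceeds $1/2$.

Each of these conditions is a polynomial equation of degree at most $5\Delta\le P/2$. By the Schwartz--Zippel lemma, all of them hold identically. So $V^*$ is a certificate, and $\Gamma$ is 3-colorable. \qed
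\end{proof}

\subsection{Reducing the alphabet}

We now apply proof composition in the form used in~\cite{dinur}. To keep the queries monotone, we read each bit through Reed's decoding rule~\cite{reed}, which uses only translations.

\begin{lemma}\label{lem:inner}
There are constants $q$ and $\gamma>0$ such that a graph $\Gamma$ can be turned in polynomial time into an ordered test with $q$ queries, alphabet $\{0,1\}$, and $d+1$ patterns. Its value $\rej$ is $0$ if $\Gamma$ is 3-colorable and at least $\gamma$ otherwise.
\end{lemma}

\begin{proof}
Apply Lemmas~\ref{lem:outer} and~\ref{lem:few}. This gives a test with four queries and $R=d+1$ patterns, and with $\rej=\Omega(1)$ in the negative case. After padding, its symbols and the descriptions of its predicates have the same length $\ell=(\log n)^{O(1)}$.

\smallskip\noindent
\emph{Composition.} Let $\Enc$ be an explicit binary linear code with message length $\ell$, constant rate, and constant relative distance~\cite{justesen}. Let $C$ be a circuit of size $\ell^{O(1)}$ that accepts exactly the strings
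\[
(\Enc(\varphi),\Enc(y_1),\dots,\Enc(y_4))\quad\text{with }\varphi(y_1,\dots,y_4)\text{ true}.
\]
Apply the assignment tester to this one circuit.

An intermediate proof stores, at each $x\in X$, a string $U(x)=(W(x),\pi_1(x),\dots,\pi_R(x))$ of length $s=\ell^{O(1)}$. Its verifier chooses $\rho$, $x$, and a check $j$ uniformly. If $x\in X_\rho$, it runs check $j$ on the input
\[
(\Enc(\varphi_{\rho,x}),W(\sigma_{\rho,1}x),\dots,W(\sigma_{\rho,4}x))
\]
with auxiliary string $\pi_\rho(x)$. The first block is known and is not queried. A table without failures gives a proof that is always accepted.

Conversely, given any $U$, let $f(x)$ be the message of a codeword nearest to $W(x)$. If $f$ fails $(\rho,x)$, every string accepted by $C$ differs from the displayed input, in some block, by at least half the minimum distance of the code. A constant fraction of the checks $j$ then fail. In the negative case, every $U$ is therefore rejected with probability at least a constant $\gamma_1>0$.

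The verifier reads at most $q_0$ bits $U(\tau_ix)_{v_i}$. The index $v_i\in[s]$ and the monotone map $\tau_i\in\{\mathrm{id},\sigma_{\rho,1},\dots,\sigma_{\rho,4}\}$ depend on $(\rho,j)$ but not on $x$.

\smallskip\noindent
\emph{Reading bits by translations.} Choose a constant integer $D_0\ge1$ with $s\le(\log n)^{D_0/2}$, and let $m'=D_0\lceil\sqrt{\log n}\rceil$. Then $\binom{m'}{D_0}\ge s$, so we can assign distinct $D_0$-element sets $S_v\subseteq[m']$ to the indices $v\in[s]$. Let $L'=\lceil2q_0D_0/\gamma_1\rceil$ and $\Omega=\{0,\dots,L'-1\}^{m'}$. Note that $|\Omega|=n^{o(1)}$.

The new positions are $X\times\Omega$. For a binary table $f'$ and $z\in\Omega$, define an intermediate proof $U_z$ by
\[
U_z(x)_v=\sum_{S\subseteq S_v}f'(x,z+\mathbf 1_S)\bmod2 .
\]
If some argument leaves $\Omega$, we set this bit to zero.

There is one pattern for each $(\rho,j)$. At position $(x,z)$, it runs the intermediate verifier with the choices $(\rho,x,j)$ on $U_z$. Its domain consists of the pairs with $x\in X_\rho$ for which no argument that it needs leaves $\Omega$. The pattern makes at most $q_02^{D_0}$ queries, through the monotone maps $(x,z)\mapsto(\tau_ix,z+\mathbf 1_S)$.

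If $U$ is always accepted, put $f'(x,z)=\sum_vU(x)_v\prod_{i\in S_v}z_i\bmod2$. The mixed finite difference in the directions $S_v$ is $1$ on the monomial of $v$ and $0$ on all the other monomials. Hence every bit that a pattern reads from $U_z$ equals the corresponding bit of $U$, and $f'$ has no failures.

In the negative case, $U_z$ is rejected with probability at least $\gamma_1$ for every table $f'$ and every fixed $z$. For each $(\rho,j)$, the domain restriction excludes at most a $q_0D_0/L'\le\gamma_1/2$ fraction of the $z$. So the new test has $\rej\ge\gamma_1/2$. A second application of Lemma~\ref{lem:few} completes the proof. \qed
\end{proof}

\subsection{From ordered tests to Label Cover}

\begin{proof}[of Proposition~\ref{prop:lc}]
Take the test of Lemma~\ref{lem:inner}. We may assume that each of its predicates can be satisfied by the positions it reads. Otherwise $\Gamma$ is not 3-colorable, and we use a fixed such instance that satisfies the assumption and has $\rej>0$, decreasing $\gamma$ if necessary.

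Let $U$ be the set of pairs $(\rho,x)$ with $x\in X_\rho$, and let $V$ be the set of positions that are read. Join $(\rho,x)$ to each distinct position that it reads. The labels of $(\rho,x)$ are the assignments to these positions that satisfy $\varphi_{\rho,x}$. The labels in $V$ are bits, and each edge requires its endpoints to agree on the bit.

Give the edge from $(\rho,x)$ to $x'$ the color $(\rho,i)$, where $i$ is the least index with $\sigma_{\rho,i}x=x'$. Every color is the graph of a monotone map, so the instance is $q(d+1)$-monotone. If $\Gamma$ is 3-colorable, all edges can be satisfied. Otherwise, the labels on $V$ fail at least $\gamma(d+1)|X|$ pairs $(\rho,x)$, and each of these has a violated edge. So at least a $\gamma/q$ fraction of the edges is violated.

Now take the $r$-fold parallel repetition, with a constant $r$ large enough to bring the value below $\eta$. Its sides are $U^r$ and $V^r$, and the color of an edge is the tuple of the colors of its $r$ components. By~\eqref{eq:lex}, each color is again the graph of a monotone map. The numbers of colors and labels depend only on $\eta$, satisfiable instances remain satisfiable, and the size is polynomial. Since 3-colorability is NP-hard, the proposition follows. \qed
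\end{proof}

\end{document}
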